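# Rao-Blackwellized Independent Metropolis versus Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Casella and Robert improved the independent Metropolis average by integrating out its uniform variables, and asked how the result compares with Importance Sampling. We answer this question in terms of asymptotic variance, for every integrand whose Metropolis average has finite asymptotic variance. If $\alpha$ is the acceptance rate, the ratio of the Rao-Blackwellized variance to that of self-normalized Importance Sampling lies between $1$ and $1+12(1-\alpha)/\alpha$. No upper bound depending only on $\alpha$ holds before Rao-Blackwellization. For every $\alpha\in(0,1)$ we construct examples where the ratio approaches $1/\alpha$, and we prove that this is the exact worst case for integrands that are centered conditionally on the importance weight. For a standard normal target in dimension at least two and a candidate shifted by $\beta$, the worst ratio is $\exp\{(\pi/\sqrt{27}-1/2+o(1))\beta^2\}$ as $\beta\to\infty$. The proofs rest on an exact formula for the variance.

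**Keywords:** Rao-Blackwell Theorem, independence sampler, Importance Sampling, asymptotic variance, acceptance rate, coupling.

## 1. Introduction.

The Rao-Blackwell Theorem guarantees that conditioning does not increase variance, but it does not say how much variance remains. For the independent Metropolis algorithm there is a natural benchmark. Casella and Robert (1994, 1996) conditioned the ergodic average on the sequence of candidates, which turns it into a weighted average of these candidates, and Importance Sampling weights the same candidates in another way. The two estimators performed similarly in their simulations. Section 3 of their report leaves the theoretical comparison open.

Later work settled the comparison for the ordinary Metropolis average. Tan (2006) and Deligiannidis and Lee (2018) showed that its asymptotic variance is at least that of self-normalized Importance Sampling. The latter authors also showed that it can be infinite when the Importance Sampling variance is finite. Atchadé and Perron (2005) studied control variates and symmetrization, and bounded the improvement these can bring. Jacob, Robert and Smith (2011) averaged over reorderings of the candidates. Douc and Robert (2011) computed the gain from a different Rao-Blackwellization, which acts only on the holding times of accepted values. To our knowledge, the asymptotic variance of the Casella–Robert estimator has not been computed, nor bounded above by a multiple of the Importance Sampling variance.

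We show that the worst loss relative to Importance Sampling is governed by the acceptance rate $\alpha$. Take all targets and candidates with this rate, and all integrands whose Metropolis average has finite asymptotic variance. The supremum of the relative excess variance then lies between $(1-\alpha)/\alpha$ and $12(1-\alpha)/\alpha$. The first value is exact for a class of integrands that includes odd functions in symmetric problems. The weights need not be bounded. The excess is also never negative. This last fact follows from a routine projection argument, and we claim no novelty for it.

Section 2 derives the exact variance from the stationary law of two chains that share their candidates. This law involves an auxiliary chain, which Section 3 relates to the acceptance rate. Section 4 proves the comparison with Importance Sampling. Section 5 gives examples showing how far it can be improved, and treats normal distributions. Section 6 lists what remains open.

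## 2. The Variance of the Rao-Blackwellized Estimator.

Let $f\ll g$ be the target and candidate distributions on a standard Borel space. Let $w=df/dg$, and write $f(h)=\int h\,df$. The chain starts at $Z_0=Y_0\sim f$ and uses independent variables $Y_i\sim g$ and $U_i\sim\mathcal U_{[0,1]}$. It moves to $Z_i=Y_i$ when $U_i<\rho(Z_{i-1},Y_i)$, where
$$\rho(x,y)=1\wedge\frac{w(y)}{w(x)},\qquad \bar\rho=1-\rho ,$$
and otherwise $Z_i=Z_{i-1}$. Denote its kernel by $P$ and its acceptance rate by $\alpha=\iint\rho(x,y)f(dx)g(dy)$. The estimators $\hat\tau_4,\hat\tau_5,\hat\tau_6$ of Casella and Robert (1994) are
$$\hat\tau_M=\frac1{n+1}\sum_{i=0}^nh(Z_i),\qquad \hat\tau_{RB}=\mathbb E[\hat\tau_M\mid Y_0,\dots,Y_n],\qquad \hat\tau_{IS}=\frac{\sum_{i=1}^n w(Y_i)h(Y_i)}{\sum_{i=1}^n w(Y_i)} .$$

All three are shift equivariant, so we center $h$ and work in
$$\mathcal C=\{h:\ f(h)=0,\ \ \|h\|^2:=f((1+w)h^2)<\infty\}.$$
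Put $\sigma_M^2=\lim n\operatorname{var}(\hat\tau_M)$ and $\sigma^2_{RB}=\lim n\operatorname{var}(\hat\tau_{RB})$. The existence of the second limit is proved below. The variance in the central limit theorem for $\hat\tau_{IS}$ is $\sigma^2_{IS}=f(wh^2)$. We call $h$ *balanced* if $\mathbb E^f[h\mid w]=0$. An odd $h$ is balanced when $f$ and $g$ are symmetric.

Let $W=w(Y_1)$ and, for $s>0$,
$$G(s)=\mathbb P(W>s),\qquad F(s)=\mathbb E[W\mathbb I_{W\le s}],\qquad m(s)=\mathbb E[W\wedge s]=F+sG,$$
$$H(s)=\mathbb E[W(s-W)^+],\qquad L=sm+H,\qquad a=m/s,\qquad b=L/s^2 .$$
Then
$$m'=G,\quad H'=F,\quad L'=2m,\quad (1/a)'=F/m^2,\quad 0\le H\le sF\le sm,\quad \alpha=\int_0^\infty G^2\,ds. \tag{2.1}$$
Primes denote almost everywhere derivatives of locally absolutely continuous functions, and integrals in $s$ without limits are over $(0,\infty)$. When $w(x)=s$, we have $a(s)=g(\rho(x,\cdot))$ and $b(s)=1-g(\bar\rho(x,\cdot)^2)$. Both $a$ and $b$ are nonincreasing, and $a\le b\le 2a$.

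We use the following result of Deligiannidis and Lee (2018; Theorem 2 and Proposition 2 in the arXiv version of July 2016). A centered $h$ has $\sigma_M^2<\infty$ exactly when $h\in\mathcal C$, and then
$$f(h^2)\le\sigma_M^2\le \frac2\alpha\, f\big(h^2/a(w)\big). \tag{2.2}$$

The variance of $\hat\tau_{RB}$ is the covariance between the averages of two chains $Z,Z'$ that share $Y_0,Y_1,\dots$ and use independent uniforms $U_i,U_i'$. To describe this pair, we introduce the *second-chance chain*. It accepts $Y_i$ from state $x$ when $U_i\wedge U_i'<\rho(x,Y_i)$, and in general it does not preserve $f$.

**Lemma 2.1** *The second-chance chain has an invariant probability $\nu$ on $\{w>0\}$.*

**Proof.** We use the ordering by weight that underlies perfect simulation of this algorithm (Corcoran and Tweedie, 2002). Take a stationary version of $(Z_i,Y_i,U_i,U'_i)$ indexed by $\mathbb Z$. Since $a>0$, the chain $Z$ accepts infinitely often in the past. Set $X_i=Z_i$ at its acceptance times, and let $X$ follow the second-chance rule in between.

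A candidate rejected by $Z$ has smaller weight than $Z$, so $w(X_i)\le w(Z_i)$ for all $i$. Therefore the second-chance rule accepts whenever $Z$ does. Thus $X$ is a stationary second-chance chain. ∎

Define
$$N(s)=\nu(w\le s),\qquad p(s)=\nu(w^{-1}\mathbb I_{w>s}),\qquad q(s)=\nu(w^{-2}\mathbb I_{w>s}),$$
$$A=N+sp,\qquad B=N+2sp-s^2q .$$
From a state drawn from $\nu$, a candidate of weight $s$ is accepted with probability $A(s)$ using one uniform, and $B(s)$ using two. We have
$$0\le sq\le p,\qquad A\le B\le 2A,\qquad A'=p,\qquad B'=2(p-sq),\qquad B''=-2q .$$
Finally, put
$$\theta=B/L,\qquad c=s\theta,\qquad D=A-\theta H,\qquad R=(2-a)D/m .$$
Here $D\ge0$, because $H\le L/2$. Invariance of $\nu$ reads $b(w(y))\,\nu(dy)=B(w(y))\,g(dy)$. This gives the first two identities below, and differentiation gives the third:
$$\nu(dy)=c(w(y))f(dy),\qquad dp=-\theta\,dF=c\,dG,\qquad \theta'=-\frac{2D}{sL}. \tag{2.3}$$

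**Proposition 2.2** *The law $\mu_i$ of $(Z_i,Z_i')$ converges in total variation to*
$$\mu(dx,dy)=\bar\rho(x,y)\,\nu(dx)f(dy)+\bar\rho(y,x)\,f(dx)\nu(dy)+D(w(x))\,f(dx)\delta_x(dy).$$

**Proof.** The measure $\mu$ is symmetric, and its marginals have density $\theta H+(1-A)+D=1$ with respect to $f$. It gives no mass to distinct states of equal weight. A step of the pair chain preserves these three properties. To prove invariance, it is therefore enough to consider pairs with $s=w(x)>t=w(y)$.

Such a pair arises in two ways. Both chains may reject, which contributes
$$\bar\rho(x,y)\nu(dx)f(dy)\int\bar\rho(x,z)\bar\rho(y,z)\,g(dz).$$
Otherwise the second chain accepts $y$ while the first stays at $x$, which contributes
$$\bar\rho(x,y)\,g(dy)\int_z\mu(dx,dz)\rho(z,y).$$
In the last integral, the region $w(z)<s$ gives $t\,\nu(dx)\int\bar\rho(x,z)\rho(y,z)g(dz)$, since $w(z)\rho(z,y)=t\rho(y,z)$. The diagonal and the region $w(z)>s$ together give
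$$\frac ts\,(D+B-A)(s)\,f(dx)=t\,a(s)\,\nu(dx).$$
The total is thus $\bar\rho(x,y)\nu(dx)f(dy)$ times $g(\bar\rho(x,\cdot))+a(s)=1$. Hence $\mu$ is invariant.

Now drive two pairs by the same variables, one started from $\mu_0$ and one from $\mu$. Let $s_*$ be the largest of the four initial weights. Each initial state has law $f$, so almost surely $g(w\ge s_*)>0$. All four chains accept the first candidate of weight at least $s_*$, and the two pairs agree from then on. ∎

Let $\mathcal C_0$ consist of the bounded $h\in\mathcal C$ that vanish outside $\{\varepsilon\le w\le1/\varepsilon\}$ for some $\varepsilon>0$. For such an $h$, the function $\kappa(s)=f(h\mathbb I_{w\le s})$ has compact support in $(0,\infty)$. Define
$$I(s)=\int_0^s\kappa,\qquad J=s\kappa-I,\qquad \Lambda(s)=\int_0^s\Big(\frac L{m^2}-1\Big),\qquad K(s)=\int_0^s\Lambda'\kappa .$$

**Proposition 2.3** *For $h\in\mathcal C_0$,*
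$$\sigma_{RB}^2=f\big(R(w)\,wh^2\big)+S_1+S_2+S_3, \tag{2.4}$$
*where*
$$S_1=2\int\theta K\,d\kappa,\qquad S_2=2\int\frac{\theta I}{a}\,d\kappa,\qquad S_3=2\int\frac{(N\kappa+pJ)\kappa}{m^2}\,ds .$$
*The limit $\sigma_{RB}^2$ exists on all of $\mathcal C$ and is continuous for $\|\cdot\|$, and $\mathcal C_0$ is dense in $\mathcal C$. Every balanced $h\in\mathcal C$ satisfies $\sigma^2_{RB}=f(R(w)wh^2)$.*

**Proof.** We first solve the Poisson equation. That this can be done explicitly reflects the known structure of $P$ (Liu, 1996; Tan, 2006). For $h\in\mathcal C_0$, define the bounded functions
$$v(s)=\int_s^\infty\frac{\kappa}{m^2},\qquad u=\frac h{a(w)}+v(w).$$
The function $g((u-v(s))\mathbb I_{w>s})$ has differential $-d\kappa/m+G\kappa\,ds/m^2$ and vanishes for large $s$. It therefore equals $-\kappa/m$. Consequently $g((w\wedge s)(u-v(s)))$ has derivative zero, and letting $s\to0$ shows that it vanishes. At $s=w(x)$ this gives
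$$(u-Pu)(x)=a(s)\{u(x)-v(s)\}=h(x).$$
The same two identities give $f((u-v(s))\mathbb I_{w\le s})=s\kappa/m$. Hence $f((s-w)^+(u-v(s)))$ has derivative $L\kappa/m^2$, and
$$f((s-w)^+u)=I+K+vH,\qquad f((s-w)^+h)=I. \tag{2.5}$$

Each of $Z,Z'$ is Markov with kernel $P$ in the joint filtration, so
$$(n+1)^2\operatorname{var}(\hat\tau_{RB})=\sum_{i,j=0}^n\mathbb E[h(Z_i)h(Z_j')]=\sum_{i=0}^n\mu_i\big(h\otimes(2u-h-2P^{n-i+1}u)\big).$$
The coupling in Proposition 2.2 shows that $P^lu\to f(u)$ in $L^1(f)$. As $h$ is bounded and centered, we obtain $\sigma^2_{RB}=2\mu(h\otimes u)-\mu(h\otimes h)$.

By (2.3), $\bar\rho(x,y)\nu(dx)=\theta(w(x))\,(w(x)-w(y))^+f(dx)$. Using (2.5),
$$\mu(h\otimes h)=f(D(w)h^2)+2\int\theta I\,d\kappa,$$
$$\mu(h\otimes u)=f\Big(\frac{D(w)h^2}{a(w)}\Big)+\int\theta\Big(I+K+\frac Ia\Big)d\kappa+\int v\,(A\,d\kappa-I\,dp).$$
Now $A\,d\kappa-I\,dp=d(A\kappa-pI)$ and $A\kappa-pI=N\kappa+pJ$. Integration by parts turns the last integral into $S_3/2$, which proves (2.4).

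Since $1/a(s)\le(1\vee s)/m(1)$, the Rao-Blackwell Theorem and (2.2) give
$$\limsup_n\, n\operatorname{var}(\hat\tau_{RB})\le \frac{2\|h\|^2}{\alpha\, m(1)}\qquad (h\in\mathcal C).$$
Any $h\in\mathcal C$ is a limit of elements of $\mathcal C_0$: truncate it, then recenter with a multiple of a fixed indicator $\mathbb I_{\varepsilon_0\le w\le1/\varepsilon_0}$. Existence and continuity of the limit follow from the triangle inequality for standard deviations.

If $h$ is balanced, recenter each truncation by subtracting its conditional expectation given $w$ instead. These approximations have $\kappa=0$. Since $R$ is bounded (Lemma 3.2 below, which does not use this proposition), the last assertion follows. ∎

**Example 2.1** Let $f$ be $g$ conditioned on a set of probability $\alpha$. Every $h\in\mathcal C$ is balanced. At $s=1/\alpha$ we have $A=m=1$, $H=0$ and $a=\alpha$, so $\sigma_{RB}^2=(2-\alpha)\sigma^2_{IS}$. This is also the Metropolis variance, as it must be, because the uniforms play no role here.

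## 3. The Second-Chance Chain and the Acceptance Rate.

We will not need a closed form for $\nu$. In equilibrium, the second-chance chain leaves $\{w\le s\}$ as often as it enters. It accepts a move from weight $z>s$ to weight $t\le s$ with probability $2t/z-t^2/z^2$, and $\mathbb E[W^2\mathbb I_{W\le s}]=sF-H$. Therefore
$$NG=2pF-q(sF-H),\qquad\text{equivalently}\qquad BG=2pm-q(sm-H). \tag{3.1}$$

**Lemma 3.1** *For every $s>0$,*
$$p(F+H/s)\le NG\le2pF,\qquad p\le cG\le2p,\qquad D\ge sp .$$

**Proof.** Insert $0\le q\le p/s$ in (3.1). This gives the first pair of inequalities. It also gives $pL/s\le BG\le2pm$, which implies the second pair. Next, $2pH\le p(sF+H)\le sNG\le Nm$. Hence $BH\le(N+2sp)H\le NL$, and $D=N+sp-BH/L\ge sp$. ∎

Put
$$p_0=\nu(1/w),\qquad \chi=\nu\Big(\frac1{m(w)}-\frac1w\Big).$$

**Lemma 3.2** *We have*
$$p_0\le\frac1\alpha,\qquad \int\frac{pF}{m^2}\,ds\le\chi\le\frac{1-\alpha}\alpha,\qquad \sup_{s>0}R(s)\le\frac1\alpha .$$

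**Proof.** On $\{G>0\}$ we have $dp=c\,dG$ with $p/G\le c\le2p/G$. Thus $p/G$ is nonincreasing and $p/G^2$ is nondecreasing. This remains true across an atom of $W$ of mass $\Delta$, where $p(s-)=p+c\Delta$ lies between $p(1+\Delta/G)$ and $p(1+\Delta/G)^2$.

Write $T(s)=\int_s^\infty G^2$. Splitting the integral $\int p=1$ at $s$ gives $1\ge pm/G+pT/G^2$, that is,
$$p\le\frac{G^2}{mG+T}\qquad\text{when } G(s)>0. \tag{3.2}$$
Let $a_0=a(0+)=\mathbb P(W>0)$. Letting $s\to0$ gives $p_0\le a_0^2/\alpha$.

Consider $V=a/(am+T)$. We have $V(0+)=a_0/\alpha$, and $V(\infty)=1$ because $T\le a(1-m)$. Also $a'=-F/s^2$ and $(am+T)'=-F^2/s^2$, so
$$-V'=\frac F{m^2}\,(mG+T)\,V^2\ \ge\ \frac{pF}{m^2}.$$
For the inequality, $a\ge G$ implies $V\ge G/(mG+T)$, and (3.2) applies. If $G(s)=0$, then $p(s)=0$ and there is nothing to prove. Hence
$$\int_s^\infty\frac{pF}{m^2}\le V(s)-1. \tag{3.3}$$
By Tonelli's theorem and (2.1),
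$$\chi=\int\Big(\frac1a-1\Big)(-dp)=p_0\Big(\frac1{a_0}-1\Big)+\int\frac{pF}{m^2}\,ds\le\frac{a_0(2-a_0)}\alpha-1\le\frac1\alpha-1 . \tag{3.4}$$

It remains to bound $R$. We have
$$-(A/m)'=(NG-pF)/m^2, \tag{3.5}$$
which lies between $0$ and $pF/m^2$ by Lemma 3.1. Since $A/m\to1$ at infinity, (3.3) gives $A/m\le V$. Also $B\ge A$ implies $D\le Aa/b$. Therefore
$$R\le\frac{a^2(2-a)}{b\,(am+T)} .$$
Let $\xi,\xi'$ be independent copies of $1\wedge(W/s)$. Then $b=a(2-a)-\operatorname{var}(\xi)$ and
$$\frac1s\int_0^sG^2=\mathbb E[\xi\wedge\xi']=a-\tfrac12\mathbb E|\xi-\xi'|\le a-\operatorname{var}(\xi)\le\frac b{2-a}.$$
Thus $a^2(2-a)\int_0^sG^2\le b\,am$. Moreover $a^2(2-a)T\le aT\le bT$. Adding these gives $\alpha\, a^2(2-a)\le b(am+T)$, so $R\le1/\alpha$. ∎

## 4. Comparison with Importance Sampling.

Lemma 3.2 controls the first term of (2.4). We now show that the other three terms total at most $11\chi\sigma_{IS}^2$.

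**Proposition 4.1** *For every $f\ll g$ and every $h\in\mathcal C$,*
$$\sigma^2_{IS}\ \le\ \sigma^2_{RB}\ \le\ \Big(1+12\,\frac{1-\alpha}\alpha\Big)\sigma^2_{IS}.$$
*If $h$ is also balanced, then $\sigma^2_{RB}\le\sigma^2_{IS}/\alpha$.*

**Proof.** The last assertion follows from Proposition 2.3 and Lemma 3.2. For the others, continuity allows us to take $h\in\mathcal C_0$.

*The lower bound.* We use the projection of Hájek (1968). For $1\le i\le n$, put $\phi=\sum_{l=0}^{n-i}P^lh$. Then
$$(n+1)\,\mathbb E[\hat\tau_{RB}\mid Y_i=y]=\int\rho(x,y)\{\phi(y)-\phi(x)\}f(dx)=w(y)\,(h-P^{n-i+1}h)(y).$$
The $Y_i$ are independent, so
$$(n+1)^2\operatorname{var}(\hat\tau_{RB})\ge\sum_{l=1}^nf\big(w(h-P^lh)^2\big).$$
Since $P^lh\to0$ in $L^1(f)$, Fatou's lemma gives $\sigma^2_{RB}\ge\sigma^2_{IS}$.

*Three estimates.* Under $g$, the function $wh$ has mean zero and variance $\sigma_{IS}^2$. Its covariances with $\mathbb I_{w\le s}$ and $w\wedge s$ are $\kappa(s)$ and $-I(s)$. By the Cauchy–Schwarz inequality,
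$$\kappa^2\le G(1-G)\,\sigma_{IS}^2,\qquad I^2\le m(s-m)\,\sigma^2_{IS}.$$
We claim that
$$E_1:=\int\frac{N\kappa^2}{m^2}ds\le2\chi\sigma^2_{IS},\qquad E_2:=\int\frac{q\kappa^2}{a^2}ds\le\chi\sigma_{IS}^2,\qquad E_3:=\nu\Big(\frac{I(w)^2}{w\,m(w)^2}\Big)\le\chi\sigma^2_{IS}. \tag{4.1}$$
The first bound follows from $NG\le2pF$ and Lemma 3.2. The third follows from the definition of $\chi$. For the second, use $G\le a$, Tonelli's theorem and the monotonicity of $a$:
$$\int\frac{q\,G(1-G)}{a^2}\,ds\le\nu\Big(\frac1{w^2}\int_0^w\frac{1-G}a\,ds\Big)\le\nu\Big(\frac{w-m(w)}{w^2a(w)}\Big)=\chi .$$

We also need a bound on the rate at which $c$ can decrease. Since $c=(B/s)/b$ and $b$ is nonincreasing,
$$-c'\le-(B/s)'/b=(N+s^2q)/L.$$
Note that $aL\ge m^2$. Hence every nondecreasing, locally absolutely continuous $\psi$ with $0\le\psi\le1/a$ satisfies
$$-\int(c\psi)'\kappa^2\,ds\le E_1+E_2. \tag{4.2}$$

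*The term $S_1$.* By (2.1), $L\le s(m+F)$. This implies
$$LG\le m^2,\qquad L/m^2\le(s^2/m)'.$$
The first inequality gives $\Lambda''=2(m^2-LG)/m^3\ge0$, and the second gives $\Lambda/s\le1/a$. Also $\Lambda'=b/a^2-1\ge0$. Therefore (4.2) applies to $\psi=\Lambda/s$, for which $c\psi=\theta\Lambda$.

Since $h$ is centered, $K(s)=-\int\Lambda(s\wedge t)\,d\kappa(t)$. Symmetrizing,
$$S_1=-\iint(\theta\Lambda)(s\wedge t)\,d\kappa(s)d\kappa(t)-\iint\Lambda(s\wedge t)\,\theta(s\vee t)\,d\kappa(s)d\kappa(t).$$
The function $\Lambda$ is nondecreasing, and $\theta$ is nonincreasing by (2.3). The second kernel is thus the product of the positive semidefinite kernels $\Lambda(s)\wedge\Lambda(t)$ and $\theta(s)\wedge\theta(t)$, so the second double integral is nonnegative. The first double integral equals $\int(\theta\Lambda)'\kappa^2ds$. Hence
$$S_1\le E_1+E_2 .$$

*The terms $S_2$ and $S_3$.* The function
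$$\frac ca\,\kappa^2-\frac\theta m\,J^2=\frac\theta m\,I\,(2s\kappa-I)$$
vanishes near $0$ and is nonpositive for large $s$. Its differential is
$$\frac{2\theta I}a\,d\kappa+\Big\{\Big(\frac ca\Big)'\kappa^2-\Big(\frac\theta m\Big)'J^2\Big\}ds .$$
By (2.3), Lemma 3.1 and $L\le2sm$,
$$-\Big(\frac\theta m\Big)'=\frac{2D}{sLm}+\frac{cG}{sm^2}\ge\frac{2p}{sm^2}.$$
Integrating the differential and applying (4.2) with $\psi=1/a$, we get
$$S_2\le E_1+E_2-\int\frac{2pJ^2}{sm^2}\,ds .$$
On the other hand, $\kappa=(J+I)/s$ and $(I/s)'=J/s^2$, so
$$S_3=2E_1+\int\frac{2pJ^2}{sm^2}\,ds+\int\frac p{a^2}\,d\big((I/s)^2\big).$$
Integrate the last term by parts. The boundary terms vanish, and $-d(p/a^2)\le-dp/a^2$ because $1/a$ is nondecreasing. That term is therefore at most $E_3$.

The terms in $J^2$ cancel, leaving $S_1+S_2+S_3\le4E_1+2E_2+E_3$. By (2.4) and (4.1),
$$\sigma_{RB}^2\le(\sup R+11\chi)\,\sigma^2_{IS}. \tag{4.3}$$
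Lemma 3.2 completes the proof. ∎

**Example 4.1** Example 3.1 of Casella and Robert (1994) has a Student $t_3$ target and a Cauchy candidate. Here $\sup w=9/(4\sqrt3)<1.3$, and $\alpha\ge1/\sup w$. The integrand $h(x)=x$ is balanced, so $1\le\sigma^2_{RB}/\sigma^2_{IS}<1.3$. The mean squared errors in their Table 3.1 give a ratio of $1.09$ at $n=100$.

For the probability of $\{x>r\}$, (2.2) shows that $\sigma_M^2$ is at least of order $r^{-3}$ as $r\to\infty$, whereas $\sigma^2_{IS}$ is of order $r^{-5}$. Proposition 4.1 gives $\sigma_{RB}^2/\sigma_M^2=O(r^{-2})$. They observed a variance reduction of about 45% for the 5% tail. The asymptotic reduction tends to 100% further out.

## 5. Lower Bounds on the Worst Case.

The loss in Example 2.1 is never more than a factor of two. Larger losses arise when the small weights are spread over many orders of magnitude. Each candidate that is much lighter than all the states the chain might occupy then nearly doubles the conditional expectation of $1/w(Z_i)$. This in turn nearly doubles the acceptance probability of the next, still lighter, candidate. These fluctuations come from the order of the candidates, so integrating out the uniforms does not remove them.

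**Proposition 5.1** *(i) For every $\alpha\in(0,1)$ there is a sequence of triples $(f,g,h)$ on finite sets, with acceptance rate $\alpha$ and $h$ balanced, along which*
$$\frac{\sigma^2_{RB}}{\sigma^2_{IS}}\to\frac1\alpha,\qquad \max w\to\frac1\alpha,\qquad \frac{\sigma_M^2}{\sigma_{IS}^2}\to\infty .$$
*(ii) The constant $12$ in Proposition 4.1 cannot be replaced by a constant smaller than $2$. In particular, the bound $1/\alpha$ does not extend to all of $\mathcal C$.*

**Proof.** Take states $(j,\pm)$ for $0\le j\le k$. Give level $j$ the $g$-mass $g_j$, split equally between the two signs, where
$$g_0=\gamma,\qquad g_1=\dots=g_k=(1-\gamma)/k.$$
Give it the weight $w_j=w_0\varepsilon^j$, with $w_0$ determined by $\sum g_jw_j=1$. As $\varepsilon\to0$, we have $w_0\to1/\gamma$ and the acceptance rate tends to $\gamma$, locally uniformly in $\gamma\in(0,1)$.

(i) By the intermediate value theorem, we can choose $\gamma=\gamma(\varepsilon)\to\alpha$ so that the acceptance rate is exactly $\alpha$. Let $h(k,\pm)=\pm1$, and $h=0$ elsewhere. By (2.2), $\sigma^2_M/\sigma^2_{IS}\ge1/w_k\to\infty$. At $s=w_k$ we have $a=1$, $H=0$ and $A=w_kp_0$, so
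$$\sigma_{RB}^2/\sigma^2_{IS}=R(w_k)=p_0 .$$

Write $x_j=\nu(\text{level }j)/w_j$. Then $\sum x_j=p_0\le1/\alpha$. Hence $\nu$ concentrates on level $0$ as $\varepsilon\to0$, and $x_0\to\alpha$. At $s=w_j$ with $j\ge1$,
$$N=w_j(x_j+O(\varepsilon)),\qquad F=w_j(g_j+O(\varepsilon)),\qquad sq\le\varepsilon p .$$
Equation (3.1) becomes
$$x_j\,(g_0+\dots+g_{j-1})=2g_j\,(x_0+\dots+x_{j-1})+O(\varepsilon).$$
Therefore
$$\lim_{\varepsilon\to0}p_0=\alpha\prod_{j=1}^k\Big(1+\frac{2(1-\alpha)}{k\alpha+(j-1)(1-\alpha)}\Big).$$
As $k\to\infty$, this tends to $\alpha\exp(2\int_\alpha^1dt/t)=1/\alpha$. A diagonal sequence proves (i).

(ii) Take $\gamma=1-\delta$ with $\delta<1/8$, and $h=1/w-1$. Put $\xi_i=\mathbb E[w_0/w(Z_i)\mid Y_0,\dots,Y_i]$, so that $\hat\tau_{RB}$ is the average of the terms $\xi_i/w_0-1$.

A candidate at level $0$ is always accepted and resets $\xi$ to $1$. After an initial segment, the sequence thus splits into independent, identically distributed cycles. With probability $(1-\delta)\delta^\ell$, a cycle consists of one candidate at level $0$ followed by $\ell$ others. By the usual regenerative formula, $\sigma^2_{RB}$ is the expected squared cycle sum divided by the mean cycle length $1/(1-\delta)$.

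Since $\rho(x,y)/w(y)\le1/w(x)$, each step at most doubles $\xi$. A cycle sum is therefore at most $2^{\ell+1}$ in absolute value, and we may let $\varepsilon\to0$ by dominated convergence. In the limit, $\xi$ takes the values $1$ and $2$ at the first two steps of a cycle. At the third step it equals $4$, $3$ or $2$, according as the new weight is below, equal to or above the previous one. Equality has probability $1/k$, and the other two cases are equally likely. Hence
$$\begin{aligned}\lim_{\varepsilon\to0}\sigma^2_{RB}&=(1-\delta)^2\big\{\delta^2+\delta(1-3\delta)^2+(10-1/k)\delta^2+O(\delta^3)\big\}\\&=\delta+(3-1/k)\delta^2+O(\delta^3).\end{aligned}$$
Both $\sigma^2_{IS}=\operatorname{var}(W)$ and $(1-\alpha)/\alpha$ tend to $\delta/(1-\delta)$. The limiting variance ratio is thus $1+(2-1/k)\delta+O(\delta^2)$. Let $\delta\to0$, and then $k\to\infty$. ∎

Widely spread weights also occur in ordinary problems. Consider the standard normal target on $\mathbb R^d$, $d\ge2$, and let $g$ be its translate by $\beta>0$ along the first axis. Then $w(x)=\exp(\beta^2/2-\beta x_1)$. Let $\Gamma(\beta)$ be the supremum of $\sigma^2_{RB}/\sigma^2_{IS}$ over nonzero $h\in\mathcal C$.

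**Proposition 5.2** *In this normal model,*
$$\lim_{\beta\to\infty}\frac{\log\Gamma(\beta)}{\beta^2}=\frac\pi{\sqrt{27}}-\frac12\approx0.1046 .$$
*The same exponent is obtained from the integrands $h_r(x)=\operatorname{sign}(x_2)\,\mathbb I_{x_1>r}$, by letting first $r\to\infty$ and then $\beta\to\infty$.*

**Proof.** *Reduction to $p_0$.* Since $W>0$, both $a$ and $b$ tend to $1$ at $0$. Hence $A/m\to p_0$ and $R\to p_0$ there. The function $h_r$ is balanced, so its variance ratio is an average of $R$ over $(0,e^{\beta^2/2-\beta r})$. This ratio tends to $p_0$, and $\Gamma\ge p_0$.

For the reverse bound, put $Q=NG-pF=AG-pm$. Lemma 3.1 gives $Q\ge pH/s$. By (3.5), $\int Q/m^2=p_0-1$ and $R\le2A/m\le2p_0$. Using $H\le sF\le sm$,
$$\Big(\frac{AH}{sm^2}\Big)'=\frac{pF}{m^2}+\frac{N(sF-H)}{s^2m^2}-\frac{2(pm+Q)H}{sm^3}\ \ge\ \frac{pF-4Q}{m^2}.$$
The function $AH/(sm^2)$ is nonnegative and tends to $1$ at infinity. Thus (3.4), with $a_0=1$, gives $\chi\le4p_0-3$. By (4.3),
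$$p_0\le\Gamma\le46\,p_0 .$$

Let $s_\pm=e^{\pm\beta^2}$. Lemma 3.1 and the monotonicity of $p/G^2$ give
$$p_0G\le p/G\le c\le2A/m\le2p_0 .$$
Also $m\le A\le B\le1$ and $m\le L/s\le2m$, so $1/2\le c\le1/m$. As $\beta\to\infty$, both $G(s_-)$ and $m(s_+)$ tend to $1$. Hence
$$\log p_0=\log c(s_-)-\log c(s_+)+O(1). \tag{5.1}$$

*A Riccati equation.* Here $B$ and $L$ are twice continuously differentiable, and (3.1) reads
$$BL''-B'L'+B''L=0 .$$
Put $s=e^{\beta^2t}$, $\eta=1-sB'/B$ and $\lambda=2-sL'/L$. Both $\eta$ and $\lambda$ lie in $[0,1]$. Differentiation gives
$$\frac{d\log b}{dt}=-\beta^2\lambda,\qquad \frac{d\log c}{dt}=\beta^2(\lambda-\eta),\qquad \frac{d(\eta+\lambda)}{dt}=\beta^2\big\{\eta^2+(1-\lambda)\eta+\lambda^2-2\lambda\big\}. \tag{5.2}$$
The expression in braces is $(\eta-\eta_+(\lambda))(\eta-\eta_-(\lambda))$, where
$$\eta_\pm(\lambda)=\tfrac12\Big(\lambda-1\pm\sqrt{4-3(1-\lambda)^2}\Big).$$
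On $[0,1]$ we have $\eta_-\le-1$, so the second factor is at least $1$.

*The limit of $\lambda$.* With $\Phi$ the standard normal distribution function,
$$a=\Phi\big(-\beta(t+\tfrac12)\big)+e^{-\beta^2t}\,\Phi\big(\beta(t-\tfrac12)\big).$$
Since $a\le b\le2a$, normal tail estimates give
$$\beta^{-2}\log b\to-\int_{-\infty}^t\lambda_*,\qquad \lambda_*(t)=\min\{1,(t+\tfrac12)^+\}.$$
As a function of $\log s$, $b$ is the convolution of a normal density with the log-concave function $z\mapsto1-\{(1-e^{-z})^+\}^2$. Convolution preserves log-concavity (Prékopa, 1973), so $\log b$ is concave in $t$. When differentiable concave functions converge to a continuously differentiable limit, their derivatives converge locally uniformly. Thus $\lambda\to\lambda_*$ locally uniformly.

*The limit of $\eta$.* Fix $t_0$ and $\varepsilon>0$, and let $\zeta=\lambda_*(t_0)+\eta_+(\lambda_*(t_0))$. There is a $\delta>0$ such that, for all large $\beta$,
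$$|\lambda+\eta_+(\lambda)-\zeta|\le\varepsilon\quad\text{on }[t_0,t_0+\delta].$$
Suppose $|\eta+\lambda-\zeta|\ge2\varepsilon$ at $t_0$. By (5.2), $\eta+\lambda$ then moves away from $\zeta$ at speed at least $\beta^2\varepsilon$ throughout this interval. This is impossible for large $\beta$, because $\eta+\lambda\in[0,2]$. Hence $\eta\to\eta_+(\lambda_*)$ pointwise.

Finally, $\eta_+(0)=0$ and $\eta_+(1)=1$. By (5.1), (5.2) and bounded convergence,
$$\frac{\log p_0}{\beta^2}\to\int_{-1}^1\{\eta_+(\lambda_*)-\lambda_*\}\,dt=\frac12\int_0^1\sqrt{4-3x^2}\,dx-\frac34=\frac\pi{\sqrt{27}}-\frac12 .\qquad∎$$

## 6. Conclusion.

At any acceptance rate $\alpha<1$, the independent Metropolis average can be arbitrarily less efficient than Importance Sampling. Integrating out the uniforms caps this loss, uniformly over integrands in $\mathcal C$, and the loss vanishes as $\alpha\to1$. This is consistent with the similar performance that Casella and Robert observed with a well-matched candidate. At low acceptance rates the remaining loss can be a factor arbitrarily close to $1/\alpha$, and it can grow exponentially even between two normal distributions.

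The worst case is determined exactly for balanced integrands. For general integrands we have shown only that the best constant in Proposition 4.1 lies between $2$ and $12$. The value $2$ would give the bound $\sigma^2_{RB}\le(2/\alpha-1)\sigma^2_{IS}$, which we have not proved. Our comparisons are also asymptotic, and they rely on ordering the states by weight. They do not cover candidates that depend on the current state.

## References

Atchadé, Y.F. and Perron, F. (2005) Improving on the independent Metropolis-Hastings algorithm. *Statist. Sinica* **15**, 3–18.

Casella, G. and Robert, C.P. (1994) Rao-Blackwellization of sampling schemes. Tech. report BU-1252-M, Biometrics Unit, Cornell University.

Casella, G. and Robert, C.P. (1996) Rao-Blackwellisation of sampling schemes. *Biometrika* **83**, 81–94.

Corcoran, J.N. and Tweedie, R.L. (2002) Perfect sampling from independent Metropolis-Hastings chains. *J. Statist. Plann. Inference* **104**, 297–314.

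Deligiannidis, G. and Lee, A. (2018) Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.* **28**, 2309–2334. arXiv:1606.08373.

Douc, R. and Robert, C.P. (2011) A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *Ann. Statist.* **39**, 261–277.

Hájek, J. (1968) Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* **39**, 325–346.

Jacob, P., Robert, C.P. and Smith, M.H. (2011) Using parallel computation to improve independent Metropolis–Hastings based estimation. *J. Comput. Graph. Statist.* **20**, 616–635.

Liu, J.S. (1996) Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statist. Comput.* **6**, 113–119.

Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

Tan, Z. (2006) Monte Carlo integration with acceptance-rejection. *J. Comput. Graph. Statist.* **15**, 735–752.
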